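**January 2027**

Claude

*Autonomous unpublished manuscript*

# Parallel Multiagent Rollout and the Complexity of Agent Coordination

**Abstract**

We consider dynamic programming problems in which $m$ agents, each with $s$ controls, share a cost normalized to $[0,1]$. Multiagent rollout avoids an exponentially large minimization by letting the agents decide one after another, and Bertsekas has asked whether this sequential coordination is essential. We determine, up to logarithmic factors, how many rounds of parallel Q-factor evaluation are needed to reach a control from which the agents' unilateral improvements sum to at most $\epsilon$. For deterministic controls the answer is $m/\epsilon$. Thus no algorithm with polynomially many evaluations does substantially better than moving one agent at a time, and for small $\epsilon$ this remains true when no agent can change the cost by more than $1/m$. If the agents may randomize independently, the answer is $\min\{\sqrt{ms},m\}/\epsilon$. The square-root speedup is attained by a new rollout algorithm, which uses only simulation, makes no assumption on the coupling between agents, and retains the cost improvement property.

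## 1. MULTIAGENT PROBLEM FORMULATION - ROUNDS OF COORDINATION

We consider an $N$-stage dynamic programming (DP) problem with system equation
$$x_{k+1}=f_k(x_k,u_k,w_k),\qquad k=0,\ldots,N-1,$$
random disturbances $w_k$, and stage costs $g_k$. A control has $m$ components, and agent $\ell$ chooses the $\ell$th from $\{1,\ldots,s\}$, where $s\ge2$. The costs are scaled so that the cost accumulated from any stage onward lies in $[0,1]$.

Given a base policy $\pi=\{\mu_0,\ldots,\mu_{N-1}\}$ with cost-to-go functions $J_{k,\pi}$, rollout selects a control at state $x$ by examining the Q-factors
$$Q_{k,\pi}(x,u)=E\Big\{g_k(x,u,w_k)+J_{k+1,\pi}\big(f_k(x,u,w_k)\big)\Big\}.$$
Except in Section 3.3, we fix $k$ and $x$. We write $Q(u)$ for the Q-factor of $u=(u_1,\ldots,u_m)$, and $\bar u=\mu_k(x)$ for the base control. Every function $Q:\{1,\ldots,s\}^m\to[0,1]$ arises in this way, already with one stage.

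### 1.1. The Sequential Rollout Algorithm

In the algorithm of Bertsekas [Ber19], the agents start from $\bar u$ and minimize $Q$ in turn, each knowing the choices of its predecessors. This takes $sm$ evaluations of $Q$ in place of $s^m$. The result $u$ satisfies $Q(u)\le Q(\bar u)$, which implies cost improvement. The associated policy iteration method ends at an *agent-by-agent optimal* policy, from which no agent can improve alone.

The price is that each agent must wait for the preceding one. Example 3.1 of [Ber19] shows that simultaneous minimization can increase the cost. That paper then raises the question of when such waiting is unavoidable, and suggests that weak coupling may remove the need for it. Our purpose is to answer this question quantitatively, for arbitrary algorithms.

### 1.2. Approximate Agent-by-Agent Optimality

A *randomized control* is a collection $p=(p_1,\ldots,p_m)$ of distributions on $\{1,\ldots,s\}$, from which the agents draw independently. Deterministic controls are a special case. Let $Q(p)$ be the expected Q-factor, and let $Q_\ell(a;p)$ be its value when agent $\ell$ uses control $a$ and the others follow $p$. We define
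$$\Delta_\ell(p)=Q(p)-\min_aQ_\ell(a;p),\qquad \Delta(p)=\sum_{\ell=1}^m\Delta_\ell(p),$$
and call $p$ *$\epsilon$-agent-by-agent optimal* if $\Delta(p)\le\epsilon$.

The sum is the appropriate measure for a large team. For example, if $Q$ is an average of $m$ single-agent costs in $[0,1]$, then $\Delta(p)=Q(p)-\min_uQ(u)$, whereas $\max_\ell\Delta_\ell(p)\le1/m$ even at the worst control.

### 1.3. Counting the Rounds

In one *round*, an algorithm submits a list of controls and receives their Q-factors. Between rounds, the agents may communicate and compute without restriction. Thus we count the evaluations that must wait for one another, and a sequential sweep takes $m$ rounds.

Our upper bounds need only independent unbiased samples of the Q-factors with values in $[0,1]$, such as simulated trajectories provide. They use polynomially many samples, and give cost improvement as well as $\epsilon$-agent-by-agent optimality.

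Our lower bounds allow exact evaluations and internal randomization, and do not require cost improvement. In stating them we fix a constant $c\ge1$, and assume that the algorithm makes at most $m^c$ evaluations, that $\epsilon\ge m^{-c}$, and that $m$ is sufficiently large. Implied constants depend only on $c$. We say that $T$ rounds are *necessary* if every such algorithm with fewer rounds fails, on some $Q$, with probability greater than $1/2$.

With $\bar s=\min\{s,m\}$, the results are as follows.

| Output | Sufficient rounds | Necessary rounds |
|---|---|---|
| Deterministic control | $O(m/\epsilon)$ | $\Omega\big(m/(\epsilon\log^2m)\big)$ |
| Randomized control | $O\big(\sqrt{m\bar s}\,(1/\epsilon+\log m)\big)$ | $\Omega\big(\sqrt{m\bar s}/(\epsilon\log^2m)\big)$ |

Earlier work on the question has dealt with particular schemes. Precomputed signaling policies are proposed in [Ber21], sequential and simultaneous updates are compared to second order in the stepsize in [Uni26], and methods with reduced communication are given in [XiS26]. Factors of $\sqrt m$ appear in the analysis of independent policy gradient methods [CCC22], [ABH24], but those bounds concern the largest individual gap. Local search on grids with limited rounds is studied in [BrL22]. We know of no earlier bound for $\Delta$ that is sublinear in $m$ and valid for all $Q$.

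Several of our tools are borrowed. Reusing samples through likelihood ratios is standard in trust region policy optimization [SLA15], [KCW22], and it reduces the number of rounds in convex optimization [BJL19], [CJJ23]. Logarithmic barriers for policies are analyzed in [AKL21]. The lower bounds use hidden paths, as in [Ald83], the round-by-round argument of Nemirovski [Nem94], and a variant of the chain function of Carmon et al. [CDH20].

## 2. DETERMINISTIC CONTROLS

We first describe the device by which our lower bounds hide information. Consider a random function $H$ of $u$, determined by $T$ independent random objects called *layers*. Each layer determines a set of controls at which it is said to be *quiet*. We call $H$ a *chain of length $T$ and error $\beta$* if:

(a) At any fixed $u$, each layer is quiet with probability at least $1-\beta$.

(b) For every $t$ there is a function $H^{[t]}$, determined by layers $1,\ldots,t$, such that $H(u)=H^{[t]}(u)$ whenever layers $t,\ldots,T$ are all quiet at $u$.

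**Lemma 2.1:** Let an algorithm evaluate a chain at no more than $m^c$ controls in $r<T$ rounds, and let $u$ be drawn from its output. Then layers $r+1,\ldots,T$ are all quiet at $u$ with probability at least $1-(m^c+1)T\beta$.

**Proof:** Consider a fictitious run in which round $t$ is answered with $H^{[t]}$. The controls submitted in round $t$ of this run are independent of layers $t,\ldots,T$, and $u$ is independent of layers $r+1,\ldots,T$. By (a) and a union bound, these layers are quiet at the respective controls with the stated probability. In that event, (b) shows by induction on $t$ that the fictitious and true runs coincide. **Q.E.D.**

In every application the layers are drawn independently of the algorithm. A failure probability of $1-o(1)$ for the random function therefore implies the same for some fixed function.

### 2.1. One Agent at a Time Is Nearly Optimal

**Proposition 2.1:** Let $\epsilon\le1$. A deterministic control $u$ with $Q(u)\le Q(\bar u)$ and $\Delta(u)\le\epsilon$ can be found with high probability in $4m/\epsilon+1$ rounds. To find a deterministic control with $\Delta(u)\le\epsilon$, $\Omega\big(m/(\epsilon\log^2m)\big)$ rounds are necessary.

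**Proof:** For the upper bound, start from $\bar u$, and in each round estimate all the $Q_\ell(a;u)$ to within $\epsilon/(8m)$. Stop if the estimated value of $\Delta(u)$ is at most $\epsilon/2$. Otherwise move the agent with the largest estimated gap, which lowers $Q$ by at least $\epsilon/(4m)$.

For the lower bound, let
$$L=\lceil(2c+3)\log_2m\rceil,\qquad n=\lfloor m/(2L)\rfloor,\qquad T=\lceil n/(L\epsilon)\rceil-1.$$
Form $2L$ groups of $n$ agents. Each group defines a bit, the parity of the sum of its controls. The bits form two registers of length $L$, called odd and even.

Layer $t$ is a uniformly random word of $L$ bits. Let $a_t(u)$ be the number of positions in which this word agrees with the odd or even register, according to the parity of $t$. The layer is quiet if $a_t(u)<L$. With the convention $a_0=L$, put
$$H(u)=\max\big\{tL+a_{t+1}(u)\ \big|\ 0\le t<T,\ a_t(u)=L\big\},\qquad Q=1-\frac H{TL}.\tag{2.1}$$
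This is a chain with error $2^{-L}$. By Lemma 2.1, an algorithm with fewer than $T$ rounds outputs a control with $a_T(u)<L$, with probability $1-o(1)$.

At such a control, let $t$ be the largest maximizer in Eq. (2.1). Then $a_{t+1}(u)<L$, since otherwise $t+1$ would also be a maximizer. Any of the $n$ agents of a group whose bit disagrees with word $t+1$ can raise $a_{t+1}$ without affecting $a_t$. Hence $\Delta(u)\ge n/(TL)>\epsilon$. **Q.E.D.**

The same function shows that concurrency can also cause a large loss in the cost itself.

**Example 2.1 (Loss of Performance with Too Few Rounds)**

Take $T=n$ in Eq. (2.1), and assign the agents cyclically to the groups, starting with the odd register. Consider one sweep of sequential rollout. If $H\ge tL$ after $tL$ agents have moved, then the next $L$ agents either raise $H$ to $(t+1)L$ along the way or copy word $t+1$ bit by bit, with the same effect. So the sweep reaches the optimal cost $0$ from any base control.

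By contrast, Lemma 2.1 shows that the output of any $r$-round algorithm has expected cost at least $1-(r+1)/n-o(1)$. This is $1-o(1)$ when $r=o(m/\log m)$.

### 2.2. Agents with Small Influence

Weak coupling can be understood in two ways. One is that the interactions are small, in the sense that every mixed second difference of $Q$ in two distinct agents is at most $A/m^2$ in magnitude. If each agent then switches to its best response independently with probability $\theta$, the expected cost falls by at least $\theta\Delta(u)-A\theta^2/2$. This familiar estimate gives $O(1/\epsilon+A/\epsilon^2)$ expected rounds, in line with the suggestion of [Ber19].

The other is that each agent has little influence on the cost. The function (2.1) does not have this property, because one agent can undo all the progress. We now show that small influence does not remove the need for coordination. The idea is to record progress at all scales, with larger amounts stored more robustly.

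**Proposition 2.2:** Let $\epsilon\le1/\log^4m$. To find a deterministic control with $\Delta(u)\le\epsilon$, $\Omega\big(m/(\epsilon\log^5m)\big)$ rounds are necessary, even if a change of one agent's control never changes $Q$ by more than $1/m$.

**Proof:** Let $L=\lceil(c+2)\log_2m\rceil$, and let $n$ be the largest power of 2 with $128L^2n\le m$. Let $h$ be the largest integer with
$$\frac{n^2}{9Lm2^h}>\epsilon.\tag{2.2}$$
For large $m$ we have $2^h\ge n$, $h<L$, and $2^h=\Omega\big(m/(\epsilon\log^5m)\big)$.

Form $2L$ registers, each consisting of $16L$ groups of $4n$ agents. The *count* of a group is the number of its agents that use control 1. Its *clipped count* is the nearest point of $[n,3n]$.

Number the nodes of a complete binary tree of height $h$ by $1,\ldots,T$ in postorder (left subtree, right subtree, root). Assign one register to each combination of height and side (left or right child), regarding the root as a left child. Let $S_t$ be the set of nodes $j<t$ whose parent is at least $t$. We note three facts:

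(a) The subtrees rooted in $S_t$ partition $\{1,\ldots,t-1\}$ into intervals.

(b) $S_{t+1}\subset S_t\cup\{t\}$.

(c) The nodes of $S_t\cup\{t\}$ use distinct registers. Indeed, if $j<j'$ have the same height and side, then the parent of $j$ precedes $j'$.

For a node $j$ of height $i$, put $W_j=16L2^i$ and $P_j=\min\{2^i,n\}$. Layer $j$ assigns to each group of its register a target set, by independent fair coin tosses. The target set consists of either the even or the odd multiples of $P_j$ in $[n,3n]$.

Let $d_j(u)$ be $2^i/P_j$ times the sum of the distances of the clipped counts from their target sets. The distances to the two possible sets add up to $P_j$, so $0\le d_j\le W_j$ and $E\{d_j(u)\}=W_j/2$. Call the layer quiet if $d_j(u)\ge W_j/4$. By Hoeffding's inequality this fails with probability at most $e^{-2L}$. Define
$$H_t=\sum_{j\le t}W_j-d_t-8L\sum_{j\in S_t}d_j,\qquad H=\max_tH_t-\sum_{\rm groups}{\rm dist}\big({\rm count},[n,3n]\big).$$

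We first show that $H$ is a chain. Let layers $k,\ldots,T$ be quiet at $u$, and let $t>k$. By (a), $k$ lies in the subtree of some $j\in S_t$. Let $t'$ be the first node of that subtree, so that $t'\le k\le j$ and $S_{t'}\subset S_t\setminus\{j\}$. The nodes $t',\ldots,t$ lie in the subtree of the parent of $j$, which has at most $L$ levels, each of total weight $2W_j$. Therefore
$$H_t(u)-H_{t'}(u)\le\sum_{l=t'}^tW_l-8Ld_j(u)\le2LW_j-2LW_j=0.$$
So the maximum may be restricted to $t\le k$, as required.

Next we show that if $d_T(u)>0$, then at least $n$ agents can each raise $H$ by 1 or more. If some count lies outside $[n,3n]$, they do so by moving it towards that interval. Otherwise let $t$ be the largest maximizer of $H_t(u)$. Some $j\in S_t\cup\{t\}$ has $d_j(u)>0$, for if not, then $t<T$, and (b) gives $H_{t+1}(u)\ge H_t(u)$. Choose a group that misses its target set in layer $j$. At least $n$ of its agents can move its count towards the nearest target, and by (c) this raises $H_t$ by at least 1.

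Finally, one agent changes $H$ by at most $8L2^h/n+1\le9L2^h/n$. Also $-m\le H\le\sum_jW_j\le m2^h/n$. Hence
$$Q=\frac{n}{9Lm2^h}\Big(\sum_jW_j-H\Big)$$
takes values in $[0,1]$ and satisfies the influence bound. By Lemma 2.1, an algorithm with fewer than $T$ rounds has $d_T(u)>0$ with probability $1-o(1)$, and then $\Delta(u)>\epsilon$ by Eq. (2.2). **Q.E.D.**

## 3. RANDOMIZED MULTIAGENT ROLLOUT

We now show that independent randomization removes a factor of about $\sqrt{m/s}$, whatever the coupling. We assume $s\le m$, since otherwise Prop. 2.1 already gives the bound in the table.

The source of the speedup is as follows. If every agent shifts a fraction $\theta$ of its probability to a best response, the first-order decrease in cost is $\theta\Delta(p)$. For roughly uniform distributions, the joint distribution moves by only about $ms\theta^2$ in $\chi^2$ divergence. Samples drawn from $p$ therefore remain informative up to $\theta\approx1/\sqrt{ms}$.

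Two difficulties remain. Interactions may invalidate the first-order prediction, so we run agent-by-agent minimization on the stored samples. Also, the distributions may be far from uniform, so we add a barrier. Its weight is increased slowly enough to be paid for by the improvement already obtained.

### 3.1. The Algorithm

For a reference control $p$ with positive probabilities, define
$$B_\ell(q_\ell)=-\sum_a\ln q_\ell(a),\qquad D_\ell(q_\ell)=\sum_a\frac{\big(q_\ell(a)-p_\ell(a)\big)^2}{p_\ell(a)},$$
and let $B$ and $D$ be their sums over $\ell$. Let $K$ be the least positive integer with $K\ge6\sqrt{ms}\,\ln(256msK^2/\epsilon)$, so that $K=O\big(\sqrt{ms}\log(m/\epsilon)\big)$. With $\theta_t=\min\{t/K,1\}$, put
$$\eta_t=\frac{\epsilon\,\theta_t}{128\sqrt{ms}},\qquad\tau_t=\frac{\epsilon\,\theta_t^2}{128\,ms},\qquad\omega=\frac{\tau_1}2,\qquad\zeta=\frac{\epsilon^2\omega^2}{96m^2}.$$
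For all $t$ we have
$$\frac{\eta_t^2}{\tau_t}=\frac\epsilon{128},\qquad ms\tau_t\le\frac\epsilon{128},\qquad s\tau_t\le\eta_t,\qquad2\zeta\le\min\Big\{\eta_t,\frac\epsilon{4m}\Big\}.\tag{3.1}$$

At a control $q$, the algorithm uses estimates $\hat Q_\ell(a)\in[0,1]$ of $Q_\ell(a;q)$. We call them *accurate* if their errors are at most $\zeta$. We write $\hat Q_\ell\cdot y=\sum_a\hat Q_\ell(a)y(a)$ and $\hat\Delta_\ell=\hat Q_\ell\cdot q_\ell-\min_a\hat Q_\ell(a)$.

> **Randomized Multiagent Rollout Algorithm:**
>
> *Round 0.* Form the estimates at $\bar u$. If $\sum_\ell\hat\Delta_\ell\le\epsilon/2$, output $\bar u$. Otherwise move the agent with the largest $\hat\Delta_\ell$ to its estimated best control. Obtain $p^1$ by letting every agent give probability $\omega$ to each control that it is not using.
>
> *Round $t\ge1$.* Put $p=p^t$, $\eta=\eta_t$, $\tau=\tau_t$, and collect samples under $p$. Starting from $q=p$, repeat the following steps, with new estimates at $q$ each time.
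>
> (1) If $\sum_\ell\hat\Delta_\ell\le\epsilon/2$, output $q$ and terminate.
>
> (2) Otherwise, if $\hat\Delta_\ell\ge6\eta$ for some $\ell$, replace this one $q_\ell$ by the distribution $y$ that minimizes $\hat Q_\ell\cdot y+\tau B_\ell(y)$. End the round with $p^{t+1}=q$.
>
> (3) Otherwise, for each $\ell$ minimize over distributions $y$ the expression
> $$\hat Q_\ell\cdot y+\tau B_\ell(y)+\eta D_\ell(y).\tag{3.2}$$
> For the one agent with the largest decrease relative to $y=q_\ell$, replace $q_\ell$ by the minimizer. If now $D(q)>1$, end the round with $p^{t+1}=q$.

All the estimates of a round come from samples collected at its start. Draw $u$ from $p$, simulate the control obtained by replacing $u_\ell$ with $a$, and multiply the observed cost by $\prod_jq_j(u_j)/p_j(u_j)$. The result has mean $Q_\ell(a;q)$. Estimates are needed only when $D(q)\le1$, so its second moment is at most
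$$\prod_j\big(1+D_j(q_j)\big)\le e.$$
Consequently the median of $O(\log(1/\delta'))$ averages of $\lceil4e/\zeta^2\rceil$ such terms, truncated to $[0,1]$, is accurate with probability at least $1-\delta'$.

The simulations do not depend on $q$. We collect $\lfloor1/\zeta\rfloor+1$ independent batches at once, and use a new batch in each repetition. The batch is then independent of the control $q$ at which it is used.

### 3.2. Cost Improvement and the Number of Rounds

The analysis uses the nonnegative function $F_t=Q+\tau_tB$.

**Lemma 3.1:** Suppose that in round $t$ the estimates are accurate and all the probabilities in $p^t$ are at least $\omega$. Then:

(a) All the probabilities in $q$ remain at least $\omega$.

(b) Each execution of step (3) lowers $F_t(q)+\eta D(q)$ by at least $\zeta$.

(c) If the round ends without termination, then $F_t(p^{t+1})\le F_t(p^t)-\eta_t$.

**Proof:** (a) The minimizer of (3.2) has positive entries, and for some multiplier $\nu$ it satisfies
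$$\hat Q_\ell(a)-\frac\tau{y(a)}+2\eta\Big(\frac{y(a)}{p_\ell(a)}-1\Big)=\nu,\qquad a=1,\ldots,s.$$
Multiplying by $y(a)$ and adding, we get $\nu=\hat Q_\ell\cdot y-s\tau+2\eta D_\ell(y)\ge-1$. Hence $y(a)\le p_\ell(a)$ implies $\tau/y(a)\le2$, so that $y(a)\ge\min\{p_\ell(a),\tau/2\}\ge\omega$. The same argument without the $\eta$ term covers step (2).

(b) Let $a$ minimize $\hat Q_\ell$, and put $r=q_\ell(a)/p_\ell(a)-1$ and $D_\ell=D_\ell(q_\ell)$. The derivative of (3.2) at $q_\ell$, along the segment to the point mass at $a$, is
$$d_\ell=-\hat\Delta_\ell+s\tau-2\eta D_\ell+\Big(2\eta r-\frac\tau{q_\ell(a)}\Big).\tag{3.3}$$
Call agent $\ell$ *regular* if $D_\ell\le\tau/(4\eta)$. We claim that for a regular agent
$$2\eta r-\frac\tau{q_\ell(a)}\le\frac{2\eta^2}\tau D_\ell.\tag{3.4}$$
This is clear if $r\le0$. If $r>0$, then $p_\ell(a)r^2\le D_\ell$ gives
$$\frac\tau{q_\ell(a)}\ge\frac{\tau r^2}{(1+r)D_\ell}.$$
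For $r\ge1$ the right side is at least $\tau r/(2D_\ell)\ge2\eta r$, which proves the claim. For $r<1$ the left side of (3.4) is at most $2\eta r-\tau r^2/(2D_\ell)$, whose maximum over $r$ is $2\eta^2D_\ell/\tau$.

Since $D(q)\le1$, at most $4\eta/\tau$ agents are not regular. Step (2) did not apply, so their estimated gaps add up to at most $24\eta^2/\tau$. Step (1) did not apply either, so Eqs. (3.1), (3.3), and (3.4) yield
$$\sum_{\ell\ {\rm regular}}d_\ell\le-\frac\epsilon2+\frac{24\eta^2}\tau+ms\tau+\frac{2\eta^2}\tau\le-\frac\epsilon2+\frac{27\epsilon}{128}\le-\frac\epsilon4.$$
Thus some agent has $d_\ell\le-\epsilon/(4m)$.

On the first half of this agent's segment, the second derivative of (3.2) is at most $8\tau/\omega^2+4\eta/\omega\le1/\omega^2$. A step of length $\epsilon\omega^2/(4m)$ therefore lowers (3.2) by at least $\epsilon^2\omega^2/(32m^2)=3\zeta$, and the move actually made does at least as well. Since $Q$ is linear in $q_\ell$, replacing the estimates by the true values changes the decrease by at most $2\zeta$.

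(c) Since $D(p)=0$, part (b) shows that $F_t(q)+\eta D(q)\le F_t(p)$ initially and after every execution of step (3). This proves the result if the round ends with $D(q)>1$.

In step (2), consider moving $q_\ell$ halfway to the estimated best control. This lowers $\hat Q_\ell\cdot y$ by at least $3\eta$, and raises $\tau B_\ell$ by at most $s\tau\ln2\le\eta$. The minimizer does at least as well, so $F_t$ falls by at least $2\eta-2\zeta\ge\eta$. **Q.E.D.**

**Proposition 3.1: (Cost Improvement and Agent-by-Agent Optimality in Few Rounds)** Let $s\le m$ and $\epsilon,\delta\in(0,1)$. For every $Q$, with probability at least $1-\delta$, the algorithm terminates within
$$K+1+\frac{256\sqrt{ms}}\epsilon=O\Big(\sqrt{ms}\,\Big(\frac1\epsilon+\log m\Big)\Big)$$
rounds, and its output satisfies $Q(q)\le Q(\bar u)$ and $\Delta(q)\le\epsilon$. The numbers of simulations and of single-agent minimizations are polynomial in $m$, $1/\epsilon$, and $\log(1/\delta)$.

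**Proof:** Assume first that the estimates are accurate. Any output then has $\Delta\le\epsilon/2+2m\zeta\le\epsilon$.

If round 0 does not terminate, its single-agent move lowers $Q$ by at least $\epsilon/(2m)-2\zeta\ge\epsilon/(4m)$. The subsequent randomization raises $Q$ by at most $ms\omega$. By Lemma 3.1(a), we have $B\le ms\ln(1/\omega)$ at every control generated from then on. Since $K\ge6\sqrt{ms}\ln(1/\omega)$,
$$ms\omega+\tau_1B(p^1)\le\frac{\epsilon\big(1+2\ln(1/\omega)\big)}{256K^2}\le\frac\epsilon{4m}.$$
It follows that $F_1(p^1)\le Q(\bar u)$.

For $t<K$, the increase in the barrier weight costs
$$(\tau_{t+1}-\tau_t)B(p^{t+1})\le\frac{3t\,\epsilon\ln(1/\omega)}{128K^2}\le\frac{\eta_t}2,$$
and for $t\ge K$ it costs nothing. By Lemma 3.1(c),
$$F_{t+1}(p^{t+1})\le F_t(p^t)-\eta_t/2.$$
Since $F_1(p^1)\le1$ and $F_t\ge0$, at most $2/\eta_K=256\sqrt{ms}/\epsilon$ rounds with $t\ge K$ can end without termination. This gives the bound on the rounds. An output $q$ of round $t\ge1$ satisfies
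$$Q(q)\le F_t(q)+\eta_tD(q)\le F_t(p^t)\le Q(\bar u).$$

By Lemma 3.1(b), step (3) is executed at most $1/\zeta$ times per round, so the batches suffice. Thus only polynomially many estimates are formed before termination or the first inaccurate estimate. A union bound, with $\delta'$ equal to $\delta$ divided by their number, completes the proof. **Q.E.D.**

### 3.3. From Controls to Policies

Suppose the algorithm is applied on-line at each state encountered. The applied control then has expected Q-factor at most $J_{k,\pi}(x)+\delta$. By backward induction, the resulting rollout policy has expected cost at most $J_{0,\pi}(x_0)+N\delta$, for any state space. For finite state spaces we can also obtain agent-by-agent optimality with respect to the new policy's own Q-factors.

**Proposition 3.2:** Let the state spaces be finite, and let $s\le m$. In $O\big(N\sqrt{ms}\,(1/\epsilon+\log m)\big)$ rounds of simulation, regardless of the number of states, one can compute a randomized policy $\tilde\pi=\{\tilde\mu_0,\ldots,\tilde\mu_{N-1}\}$ for which the following holds with probability at least $1-\delta$. For all $k$ and $x$, we have $J_{k,\tilde\pi}(x)\le J_{k,\pi}(x)$, and $\tilde\mu_k(x)$ is $\epsilon$-agent-by-agent optimal for $Q_{k,\tilde\pi}(x,\cdot)$.

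**Proof:** The function $Q_{k,\tilde\pi}$ depends only on the components of $\tilde\pi$ after stage $k$. For $k=N-1,\ldots,0$, we may therefore apply the algorithm to it at all states in parallel, with base control $\mu_k(x)$. We divide the failure probability among the stages and states. By induction,
$$J_{k,\tilde\pi}(x)=Q_{k,\tilde\pi}\big(x,\tilde\mu_k(x)\big)\le Q_{k,\tilde\pi}\big(x,\mu_k(x)\big)\le Q_{k,\pi}\big(x,\mu_k(x)\big)=J_{k,\pi}(x),$$
where the first inequality is Prop. 3.1 and the second is the induction hypothesis. **Q.E.D.**

## 4. A MATCHING LOWER BOUND FOR RANDOMIZED CONTROLS

The constructions of Section 2 do not survive randomization. For example, if all the agents in Eq. (2.1) choose their parities uniformly, no agent has any influence and $\Delta=0$. We now need a function whose approximate agent-by-agent optima, including all the randomized ones, lie at the end of a long chain.

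**Proposition 4.1: (Optimality of the Square-Root Speedup)** Let $\epsilon\le1/100$. To find a randomized control with $\Delta(p)\le\epsilon$, $\Omega\big(\sqrt{m\bar s}/(\epsilon\log^2m)\big)$ rounds are necessary.

We first build a chain of length about $\sqrt{m\bar s}$ whose range and gap are constants. We then double it repeatedly, reusing the same agents, in a way that essentially doubles the range and preserves the gap.

### 4.1. Tests and Modules

It is convenient to maximize, so we write $\Gamma(H;p)$ for the gap $\Delta(p)$ of the cost $-H$. Any prescribed unilateral deviations of any set of agents give a lower bound on $\Gamma$.

Let $h=\lfloor\log_2(1/(100\epsilon))\rfloor$ and $n=\lfloor m/(h+2)\rfloor$. Form disjoint groups $A,G_0,\ldots,G_h$ of $n$ agents each. If $s>n$, we treat controls $n,\ldots,s$ as identical, so we may assume $s\le n$. Put
$$L=(6c+9)\ln m,\qquad P=L\sqrt{n/s},\qquad b=\lfloor\kappa n/P\rfloor,$$
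where $\kappa>0$ is a small absolute constant, chosen below.

A *test* on a group is a uniformly random assignment $v$ of controls to its agents. Let $M_v(u)$ be the number of these agents with $u_\ell=v_\ell$. All tests are independent, and they are of two kinds:

(a) A *narrow test* is on $A$. Its reading is $y=(M_v-n/s)/P$, and it is quiet if $|y|\le1$. At a fixed $u$, this fails with probability at most $2e^{-L/3}$, by Bernstein's inequality.

(b) A *wide test* is on some $G_k$. Its reading is $z=M_v/n$, and it is quiet if $z\le0.6$. By Hoeffding's inequality, $z$ is within $0.04$ of its mean except with probability $\delta_0=2e^{-0.0032n}$. This holds for fixed $u$ and random $v$, where the mean is $1/s\le1/2$. It also holds for fixed $v$ and $u$ drawn from any randomized control.

A layer will be a set of tests, and it is quiet when all of them are. Let $\gamma(z)$ be 0 for $z\le0.7$, 1 for $z\ge0.8$, and linear in between.

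We will use the following identity several times. Suppose that a function depends on $G_k$ only through a wide reading $z$, and let $\bar H(z)$ be its average under $p$ over the other groups. If each agent of $G_k$ unilaterally switches to $v_\ell$, the gains add up to
$$E\Big\{n(1-z)\big(\bar H(z+1/n)-\bar H(z)\big)\Big\}.\tag{4.1}$$

Let $R_k=2^{k+3}-2$ and $\nu=2mR_h\delta_0$. A *module of level $k$* is a pair of random functions of the controls of $A,G_0,\ldots,G_k$. It consists of a value $H\in[0,R_k]$ and a flag $\sigma\in[0,1]$, with two properties:

(M1) $H$ is a chain of length at least $2^kb$, and $\sigma(u)=0$ whenever the last layer is quiet at $u$.

(M2) If the tests satisfy condition (4.2) below, then for every randomized control $p$ and every $\lambda\in[0,1]$,
$$\Gamma(H+\lambda\sigma;p)+\tfrac14\sigma(p)\ge\tfrac18-k\nu,$$
where $\sigma(p)$ is the expected flag.

The parameter $\lambda$ allows the flag to activate a later part of the construction without creating a new agent-by-agent optimum.

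### 4.2. The Basic Module

Fix twice continuously differentiable nondecreasing functions $\psi,\phi:\mathbb R\to[0,1]$ with the following properties. We have $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Also $\phi'=0$ outside $[-5,5]$ and $\phi'\ge1/10$ on $[-4,4]$. Adapting [CDH20], define
$$\Lambda(y,z)=\psi(y)z-\psi(-y)(1-z),\qquad z\in[0,1].$$
This function takes values in $[-1,1]$, is nondecreasing in both arguments, vanishes for $|y|\le1$, and has slope $\psi(|y|)$ in $z$.

Take narrow tests $v^1,\ldots,v^{2b}$ with readings $y_j$ and match counts $M_j$, and one wide test on $G_0$ with reading $z$. Put
$$H=3+\frac1b\Bigg[\phi(y_1)+\sum_{j=2}^{2b}\Lambda\big(y_{j-1},\phi(y_j)\big)+\sum_{j=b+1}^{2b}\Lambda(y_j,z)\Bigg],\qquad\sigma=\gamma(z).$$
The condition required in (M2) is that, in every copy of this construction,
$$|y_j(v^i)|\le1\qquad\hbox{for all }i\ne j.\tag{4.2}$$

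**Lemma 4.1:** The pair $(H,\sigma)$ is a module of level 0.

**Proof:** The bracket has $3b$ terms in $[-1,1]$, so $H\in[0,6]$. Let layer $j$ be $v^j$ for $j\le b$, and let the remaining tests form layer $b+1$. Property (M1) follows because $\Lambda(y,\cdot)=0$ for $|y|\le1$.

To prove (M2), let $\bar y_j$ and $\bar z$ be the means under $p$. Since $M_j$ is a sum of independent indicators,
$${\rm var}(y_j)\le E\{M_j\}/P^2\le(1+|\bar y_j|)/L.$$
By Chebyshev's inequality, each of the following implications fails with probability at most $4/L$:
$$|\bar y_j|\ge3\ \Rightarrow\ |y_j|\ge2,\qquad\quad|\bar y_j|<3\ \Rightarrow\ |y_j|\le4.\tag{4.3}$$

If $\bar z\ge0.85$, then $\sigma(p)\ge1-\delta_0$ and (M2) holds. If $\bar z<0.85$ and $|\bar y_j|\ge3$ for all $j$, then the average of $H+\lambda\sigma$ over $A$ has slope at least $1-4/L$ in $z$. By Eq. (4.1), the gap is then at least $0.15(1-4/L)\ge1/8$.

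In the remaining case, let $i$ be the first index with $|\bar y_i|<3$. Let $V(y)$ be the bracket with $z$ replaced by $\bar z$. Up to a constant, the agents of $A$ face the function $V/b$.

Each partial derivative $\partial_jV$ is nonnegative, vanishes for $|y_j|\ge5$, and depends on at most three variables. Hence there is an absolute constant $C$ such that $\partial_jV\le C$ and $\partial_jV$ is $C$-Lipschitz in the sup norm. Moreover $\partial_iV\ge\psi(|y_{i-1}|)\phi'(y_i)$, with the first factor omitted if $i=1$. By Eq. (4.3), $E\{\partial_iV\}\ge1/20$.

Fix $u$, and let $\xi^\ell$ be the change in $y=y(u)$ when agent $\ell\in A$ alone switches to $v^i_\ell$. Then
$$\|\xi^\ell\|_\infty\le\frac1P\le1,\qquad\sum_\ell\xi^\ell=y(v^i)-y,\qquad\sum_\ell|\xi^\ell_j|\le\frac{M_j(u)+M_j(v^i)}P.$$
We obtain
$$\begin{aligned}\sum_{\ell\in A}\big(V(y+\xi^\ell)-V(y)\big)&\ge\sum_j\partial_jV(y)\big(y_j(v^i)-y_j\big)-\frac C{P^2}\sum_{j:\,|y_j|\le6}\big(M_j(u)+M_j(v^i)\big)\\&\ge\partial_iV(y)\,\frac n{2P}-12bC-4bC-\frac{Cn}{P^2},\end{aligned}$$
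where:

(a) The first inequality uses the mean value theorem, and the fact that $\partial_jV$ vanishes along the whole segment when $|y_j|>6$.

(b) The first sum is bounded using $y_i(v^i)\ge n/(2P)$, Eq. (4.2), and the fact that $|y_j|\le5$ wherever $\partial_jV\ne0$.

(c) In the second sum $M_i(v^i)=n$, and every other count is at most $n/s+6P\le P^2$.

Now take expectations and divide by $b$. Since $P\ge80C$ for large $m$,
$$\Gamma(H+\lambda\sigma;p)\ge\frac n{80Pb}-16C\ge\frac1{80\kappa}-16C,$$
which is at least $1/8$ for a suitable $\kappa$. **Q.E.D.**

### 4.3. Doubling the Length

Take independent modules $(H',\sigma')$ and $(H'',\sigma'')$ of level $k<h$ on the same groups, and a wide test on $G_{k+1}$ with reading $z$. Put
$$H=\big(1-\gamma(z)\big)(H'+z\sigma')+\gamma(z)(R_k+1+H'')+\max\{z-0.6,0\},\qquad\sigma=\gamma(z)\sigma''.$$
Once the first flag is raised, the new group has an incentive to increase $z$. This replaces the first module by a constant reward, and frees the other agents to work on the second.

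**Lemma 4.2:** The pair $(H,\sigma)$ is a module of level $k+1$.

**Proof:** We have $0\le H\le2R_k+2=R_{k+1}$. Order the layers by taking those of $H'$, then the new test, then those of $H''$. Suppose that layers $t$ and higher are quiet at $u$. If $t$ belongs to $H'$, then $H=H'$ at $u$. If $t$ is the new layer, then $H=H'+z\sigma'$. If $t$ belongs to $H''$, the later layers enter only through $H''$. In each case (M1) follows from (M1) for the two given modules.

For (M2), note that $R_k+1+H''+\lambda\sigma''\ge H'+z\sigma'$. Hence $H+\lambda\sigma$ is nondecreasing in $z$, with slope at least $\sigma'$ for $z\le0.7$ and at least 1 for $z\ge0.6$. We distinguish three cases according to the mean $\bar z$ under $p$.

(a) *$0.65<\bar z<0.85$.* By Eq. (4.1), the agents of $G_{k+1}$ gain at least $0.15-\delta_0\ge1/8$ in total.

(b) *$\bar z\le0.65$.* By Eq. (4.1), these agents gain at least $(0.35-\delta_0)\sigma'(p)\ge\sigma'(p)/4$. The other agents face the average of $H+\lambda\sigma$ over $z$. This average is $H'+\lambda'\sigma'$, with $\lambda'=E\{(1-\gamma(z))z\}\in[0,1]$, plus a function whose values lie in an interval of length $\delta_0R_{k+1}$. Their gaps therefore add up to at least
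$$\Gamma(H'+\lambda'\sigma';p)-m\delta_0R_{k+1}\ge\tfrac18-(k+1)\nu-\tfrac14\sigma'(p).$$
Adding the two contributions gives (M2).

(c) *$\bar z\ge0.85$.* The other agents now face $H''+\lambda\sigma''$, with a perturbation of the same size, and $\sigma(p)\ge\sigma''(p)-\delta_0$. Relative to (M2) for the second module, the loss is at most $m\delta_0R_{k+1}+\delta_0/4\le\nu$. **Q.E.D.**

**Proof of Prop. 4.1:** Take the module $(H,\sigma)$ of level $h$ given by Lemmas 4.1 and 4.2, and let $Q=1-H/R_h$. Its length $T$ is at most $2^h(b+2)\le m^{c+1}$, and its error is $O(me^{-L/3})=O(m^{-2c-2})$. By a union bound, Eq. (4.2) holds in all $2^h$ basic modules with probability $1-o(1)$. Also $h\nu=o(1)$, because $n=\Omega(m/\log m)$.

Let $p$ be the output of an algorithm with fewer than $T$ rounds. By Lemma 2.1 and (M1), $E\{\sigma(p)\}=o(1)$. By Markov's inequality and (M2) with $\lambda=0$, we have $\Gamma(H;p)\ge1/10$ with probability $1-o(1)$. In that event
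$$\Delta(p)\ge\frac1{10R_h}>\frac1{80\cdot2^h}>\epsilon.$$
Finally, in terms of the original number of controls,
$$T\ge2^hb\ge\frac b{200\epsilon}=\Omega\bigg(\frac{\sqrt{n\min\{s,n\}}}{\epsilon\log m}\bigg)=\Omega\bigg(\frac{\sqrt{m\bar s}}{\epsilon\log^2m}\bigg).$$
**Q.E.D.**

## 5. CONCLUDING REMARKS

We have determined, up to logarithmic factors, how the number of coordination rounds depends on the number of agents, the number of controls, and the accuracy. For deterministic controls, moving one agent at a time is essentially the best possible, even when every agent has small influence. Independent randomization saves a factor of about $\sqrt{m/s}$ while preserving cost improvement. No larger saving is possible, and the saving disappears once each agent has $m$ controls.

The algorithm has two limitations. Its minimizations within a round need no new simulation, but they are sequential, and we have not optimized their number or the sample size. Also, it guarantees cost improvement and approximate agent-by-agent optimality, but not the particular cost reached by a sequential sweep. By Example 2.1, no algorithm with polynomially many evaluations and $o(m/\log m)$ rounds can guarantee the latter.

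The lower bounds and Prop. 3.1 apply equally to the normalized Q-factors of discounted problems. We leave open the corresponding version of Prop. 3.2 for stationary policies, as well as the exact number of rounds for randomized controls when every agent has small influence.

## 6. REFERENCES

[ABH24] Alatur, P., Barakat, A., and He, N., 2024. "Independent Policy Mirror Descent for Markov Potential Games: Scaling to Large Number of Players," Proc. of IEEE Conf. on Decision and Control.

[AKL21] Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G., 2021. "On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift," J. of Machine Learning Research, Vol. 22.

[Ald83] Aldous, D., 1983. "Minimization Algorithms and Random Walk on the d-Cube," Annals of Probability, Vol. 11, pp. 403-413.

[BJL19] Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A., 2019. "Complexity of Highly Parallel Non-Smooth Convex Optimization," Advances in Neural Information Processing Systems.

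[Ber19] Bertsekas, D. P., 2019. "Multiagent Rollout Algorithms and Reinforcement Learning," arXiv:1910.00120; revised April 2020.

[Ber21] Bertsekas, D. P., 2021. "Multiagent Reinforcement Learning: Rollout and Policy Iteration," IEEE/CAA J. of Automatica Sinica, Vol. 8, pp. 249-272.

[BrL22] Brânzei, S., and Li, J., 2022. "The Query Complexity of Local Search and Brouwer in Rounds," Proc. of Conf. on Learning Theory.

[CCC22] Cen, S., Chen, F., and Chi, Y., 2022. "Independent Natural Policy Gradient Methods for Potential Games: Finite-Time Global Convergence with Entropy Regularization," Proc. of IEEE Conf. on Decision and Control.

[CDH20] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A., 2020. "Lower Bounds for Finding Stationary Points I," Math. Programming, Vol. 184, pp. 71-120.

[CJJ23] Carmon, Y., Jambulapati, A., Jin, Y., Lee, Y. T., Liu, D., Sidford, A., and Tian, K., 2023. "ReSQueing Parallel and Private Stochastic Convex Optimization," Proc. of IEEE Symp. on Foundations of Computer Science.

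[KCW22] Kuba, J. G., Chen, R., Wen, M., Wen, Y., Sun, F., Wang, J., and Yang, Y., 2022. "Trust Region Policy Optimisation in Multi-Agent Reinforcement Learning," Proc. of Int. Conf. on Learning Representations.

[Nem94] Nemirovski, A., 1994. "On Parallel Complexity of Nonsmooth Convex Optimization," J. of Complexity, Vol. 10, pp. 451-463.

[SLA15] Schulman, J., Levine, S., Abbeel, P., Jordan, M., and Moritz, P., 2015. "Trust Region Policy Optimization," Proc. of Int. Conf. on Machine Learning.

[Uni26] "A Unified Perspective on Cooperative Multi-Agent Reinforcement Learning," 2026, arXiv:2612.35016.

[XiS26] Xiong, N., and Singh, A., 2026. "Cooperative Multi-Agent RL with Communication Constraints," arXiv:2601.12518.
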